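\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{charter,natbib,amsmath,amssymb,amsthm}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of the optimality of mean-shift model averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof that the mean-shift Mallows model averaging (MSA) estimator of \cite{mt} is asymptotically optimal over continuous weights.
We round the nested models to a small subfamily, on which all error terms lie in one linear space of low dimension.
One variance calculation and the Cauchy--Schwarz inequality then control all weights and all shifts at once.
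The proof needs only four moments of the errors, and it uses the original risk condition only at the smallest and the largest model.

\bigskip
\noindent
{\em Keywords}: Model averaging, Mallows criterion, nested models, asymptotic optimality.
\end{abstract}

\section{Introduction}\label{sec:intro}
A rule for choosing averaging weights is asymptotically optimal if its loss is, to first order, that of the best weights in hindsight.
\cite{hansen} proved this for Mallows model averaging (MMA) of nested regressions, with weights on a fixed grid.
\cite{mt} added a common constant to the average, which gives the MSA estimator.
Their main result (Proposition 3.1) states that MSA is optimal over the whole simplex, provided that the risks are small compared with the square of the minimal risk, $\xi_n$.
We give a short, self-contained proof of this result.

The difficulty is uniformity over a simplex whose number of vertices, $M$, grows with the sample size.
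The original argument bounds each error term at a fixed weight vector, using the inequalities of \cite{whittle}, and then appeals to the convexity lemma \citep{pollard}.
That lemma concerns a fixed dimension and does not extend to a growing one.
For example, if $J$ is uniform on $\{1,\dots,M\}$, the linear function $(w_1,\dots,w_M)\mapsto w_J$ has mean $1/M$ at every point of the simplex, while its supremum is one.
This step therefore has to be replaced.

We know of no other proof for MSA, but there are several closely related results.
For MMA with four moments, \cite{wan} require $M$ times the sum of the $M$ individual risks to be $o(\xi_n^2)$, and \cite{zhang} requires $M^2=o(\xi_n)$.
Neither condition follows from that of \cite{mt}.
\cite{ply} allow far more nested models, assuming sub-Gaussian errors.
\cite{peng25} gives risk bounds under four moments, and reaches the best risk over all nested models by running MMA on a thinned family built from the blocks of \cite{ct}.
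\cite{peng26} finds minimax rates for averaging affine estimators under sub-Gaussian errors, by chaining, peeling and Maurey sampling.
Earlier, \cite{bd} treated monotone shrinkage of independent coordinates, which includes nested MMA with normal errors, through a maximal inequality based on entropy.
Several of these results are sharper than ours in their own settings.

Our contribution is an argument that needs no convexity lemma, chaining, union bound, or maximal or exponential inequality, and no separate treatment of the shift.
It combines two familiar ideas.
The first is that the squared norm of a random linear functional on a $d$-dimensional space has mean of order $d$; a related dimension count appears in \cite{zhang}.
The second is to trap a monotone family between finitely many of its members, as in the proof of the Glivenko--Cantelli theorem.
In contrast to \cite{ct} and \cite{peng25}, we use blocks only in the proof.
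They may therefore depend on the unknown mean, and the estimator is unchanged.

Section~\ref{sec:setup} fixes the setting.
Section~\ref{sec:msa} states and proves the optimality result.
Section~\ref{sec:finite}, which the proof does not need, gives a finite sample bound and an example on the role of the largest model.

\section{Nested model averaging under misspecification}\label{sec:setup}
We observe $y=\mu+\eps\in\mathbb{R}^n$, where $\mu_i=\sum_{j\ge1}\theta_jx_{ji}$.
The covariates and coefficients may change with $n$, and all expectations are conditional on the covariates.
Given the covariates, the errors are independent, with
\begin{equation}\label{eq:moments}
\E\eps_i=0,\qquad \E\eps_i^2=\sigma^2>0,\qquad \E\eps_i^4\le\kappa\sigma^4
\end{equation}
for a constant $\kappa\ge1$.
This covers both the normal errors in \cite{mt} and their bound on moments of order $4(N+1)$.
As in that paper, $\sigma^2$ is known.

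Model $m$ uses the first $k_m$ covariates, where $0<k_1<\dots<k_M\le n$, and the largest model has full column rank.
Let $P_m$ be the orthogonal projection onto the span of these $k_m$ covariates.
Write $A\preceq B$ if $B-A$ is positive semidefinite.
Because the models are nested,
\begin{equation}\label{eq:nested}
P_\ell P_m=P_{\min(\ell,m)},\qquad 0\preceq P_1\preceq\dots\preceq P_M\preceq I.
\end{equation}
The weight set and the averaged projection are
\[
H_n=\Big\{W\in[0,1]^M:\sum_{m=1}^Mw_m=1\Big\},\qquad P(W)=\sum_{m=1}^Mw_mP_m .
\]
We write $W_{(m)}$ for the vector that puts all weight on model $m$.

\section{Mean-shift averaging}\label{sec:msa}
For $W\in H_n$ and $\alpha\in\mathbb{R}$, the shifted average is $\hat\mu(W,\alpha)=P(W)y+\alpha\one$, where $\one=(1,\dots,1)^\top$.

\subsection{Criterion}
Put $P=P(W)$ and $b=(I-P)\mu-\alpha\one$.
The loss, the risk and the criterion are
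\begin{align*}
L_n(W,\alpha)&=\|\mu-\hat\mu(W,\alpha)\|^2=\|b-P\eps\|^2,\\
R_n(W,\alpha)&=\E L_n(W,\alpha)=\|b\|^2+\sigma^2\tr P^2,\\
C_n(W,\alpha)&=\|y-\hat\mu(W,\alpha)\|^2+2\sigma^2\tr P.
\end{align*}
The MSA estimator uses a minimizer $(\hat W,\hat\alpha)$ of $C_n$ over $H_n\times\mathbb{R}$.

\subsection{Optimality}
Following \cite{mt}, let
\[
K_n=\Big\{\alpha:\min_WC_n(W,\alpha)\le\min_WC_n(W,0)\Big\},\qquad
\xi_n=\inf_{H_n\times K_n}R_n(W,\alpha).
\]
The set $K_n$ contains $0$ and $\hat\alpha$.
Both $K_n$ and $\xi_n$ depend on the errors, and the proof allows for this.

The original assumptions are that $\xi_n\to\infty$ and that $R_n(W,\alpha)/\xi_n^2\to0$ at every point.
We use only the second, and only at two points:
\begin{equation}\label{eq:cond}
\rho_n/\xi_n^2\to0\ \text{ in probability},\qquad\text{where }\ \rho_n=R_n(W_{(1)},0)+R_n(W_{(M)},0).
\end{equation}

\begin{proposition}\label{prop:main}
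Under \eqref{eq:moments} and \eqref{eq:cond},
\[
\frac{L_n(\hat W,\hat\alpha)}{\inf_{H_n\times K_n}L_n(W,\alpha)}\to1\quad\text{in probability.}
\]
\end{proposition}

As in \cite{li}, we show that the criterion, less a constant, is uniformly close to the loss in ratio.
We do so by comparing both with the risk at a rounded weight vector.
Rescale so that $\sigma=1$, and write $L,R,C$ for the values at $(W,\alpha)$.

For a vector $v\in\mathbb{R}^n$ and a symmetric $n\times n$ matrix $A$, define
\[
Z(v,A)=v^\top\eps+\eps^\top A\eps-\tr A,\qquad \|(v,A)\|^2=\|v\|^2+\tr A^2 .
\]
Thus $Z$ is a random linear functional on a Euclidean space of pairs.
Expanding the squares gives
\begin{equation}\label{eq:decomp}
C-\|\eps\|^2=L+2D\quad\text{with }D=Z(b,-P),\qquad\quad L-R=Z(-2Pb,P^2).
\end{equation}
The first pair has norm $\sqrt R$.
The second has norm at most $2\sqrt R$, since $0\preceq P\preceq I$.

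\begin{lemma}\label{lem:dim}
Let $V$ be a $d$-dimensional linear space of pairs, not depending on $\eps$.
There is a random variable $S\ge0$ with $\E S\le4\kappa d$ such that $|Z(u)|\le\sqrt S\,\|u\|$ for all $u\in V$.
\end{lemma}

\noindent{\it Proof of the lemma:}
The terms of
\[
\eps^\top A\eps-\tr A=\sum_iA_{ii}(\eps_i^2-1)+2\sum_{i<j}A_{ij}\eps_i\eps_j
\]
are centered and uncorrelated, so its second moment is at most $2\kappa\tr A^2$.
Hence $\E Z(v,A)^2\le2\|v\|^2+4\kappa\tr A^2\le4\kappa\|(v,A)\|^2$.
Take $S=\sum_jZ(u_j)^2$ for an orthonormal basis $u_1,\dots,u_d$ of $V$, and apply Cauchy--Schwarz. \qed

\medskip
\noindent{\it Proof of Proposition~\ref{prop:main}:}

\smallskip
{\bf Blocks.}
Let $h=\sqrt{\rho_n}\ge1$ and $t_m=\mu^\top P_m\mu+k_m$.
The sequence $t_m$ increases, and
\[
t_M-t_1\le\|(I-P_1)\mu\|^2+k_M\le h^2 .
\]
Group the indices $m$ by the value of $\lfloor(t_m-t_1)/h\rfloor$.
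This gives at most $h+1$ blocks of consecutive indices.
Let $m'$ and $m''$ be the first and last index of the block containing $m$.

Let $\mathcal A$ be the linear span of $I$ and all the $P_{m'}$ and $P_{m''}$.
Its dimension is at most $2h+3\le5h$, and by \eqref{eq:nested} it is closed under multiplication.
Apply the lemma to
\[
V=\{(A_1\mu+A_2\one,\;A_3):A_1,A_2,A_3\in\mathcal A\},
\]
which has dimension at most $15h$, and put $T=\max(S,h)$.
Then
\begin{equation}\label{eq:T}
\E T\le61\kappa\sqrt{\rho_n},\qquad |Z(u)|\le\sqrt T\,\|u\|\quad\text{for all }u\in V.
\end{equation}

{\bf Rounding.}
Take any $(W,\alpha)\in H_n\times\mathbb{R}$.
Form $W'\in H_n$ by moving the weight of each model $m$ to model $m'$, and let $L',R',D'$ be the values at $(W',\alpha)$.
Since $P(W')\in\mathcal A$, both pairs in \eqref{eq:decomp} lie in $V$ at this point.
So $|D'|\le\sqrt{TR'}$ and $|L'-R'|\le2\sqrt{TR'}$.
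Dividing the latter by $\sqrt{L'}+\sqrt{R'}$ gives $|\sqrt{L'}-\sqrt{R'}|\le2\sqrt T$.

To return from $W'$ to $W$, consider the projection $Q=P_{m''}-P_{m'}$.
As $(0,Q)\in V$,
\[
\mu^\top Q\mu+\tr Q=t_{m''}-t_{m'}\le h\le T,\qquad
\eps^\top Q\eps=\tr Q+Z(0,Q)\le T+\sqrt{T\tr Q}\le2T .
\]
Because $0\preceq P_m-P_{m'}\preceq Q$, the same bounds hold for each $P_m-P_{m'}$.
They therefore hold for the average $\Delta=\sum_mw_m(P_m-P_{m'})=P(W)-P(W')$:
\[
\mu^\top\Delta\mu+\tr\Delta\le T,\qquad \eps^\top\Delta\eps\le2T .
\]
Now $0\preceq\Delta\preceq I$, so $\Delta^2\preceq\Delta$.
The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
|\sqrt L-\sqrt{L'}|&\le\|\Delta\mu\|+\|\Delta\eps\|\le3\sqrt T,\\
|D-D'|&\le|\mu^\top\Delta\eps|+|\eps^\top\Delta\eps-\tr\Delta|\le\sqrt2\,T+2T\le4T .
\end{align*}
Adding the bounds at $W'$, we have, simultaneously for all $(W,\alpha)$,
\begin{equation}\label{eq:key}
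|\sqrt L-\sqrt{R'}|\le5\sqrt T,\qquad |D|\le\sqrt{TR'}+4T .
\end{equation}

{\bf Conclusion.}
By \eqref{eq:T} and Markov's inequality, $T/\sqrt{\rho_n}$ is bounded in probability, so \eqref{eq:cond} gives $T/\xi_n\to0$ in probability.
On $H_n\times K_n$ we have $R'\ge\xi_n$.
By \eqref{eq:key}, $L/R'\to1$ and $D/R'\to0$ uniformly on this set, and so $\eta=\sup_{H_n\times K_n}2|D|/L\to0$, all in probability.
Since $(\hat W,\hat\alpha)$ lies in this set and minimizes $L+2D$,
\[
(1-\eta)\,L_n(\hat W,\hat\alpha)\le(1+\eta)\inf_{H_n\times K_n}L_n(W,\alpha).
\]
The ratio in the proposition is at least one, so it tends to one. \hfill Q.E.D.

\medskip
Rounding preserves the property that all weights are multiples of $1/N$.
The same proof therefore applies if $H_n$ is replaced throughout by the discrete weight set of \cite{hansen}.

\section{Finite sample bound and an example}\label{sec:finite}
Inequality \eqref{eq:key} holds for every $n$ and every real shift, without condition \eqref{eq:cond}.
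It yields a comparison with the best loss, of the kind obtained for ordered smoothers by \cite{kneip}.

\begin{proposition}
There is an absolute constant $c$ such that, under \eqref{eq:moments},
\[
\E\Big(\sqrt{L_n(\hat W,\hat\alpha)}-\inf_{H_n\times\mathbb{R}}\sqrt{L_n(W,\alpha)}\Big)^2\le c\,\kappa\min\big\{\sigma\sqrt{\rho_n},\ \sigma^2M\big\}.
\]
\end{proposition}

\noindent{\it Proof:}
Let $\sigma=1$ and $\hat L=L_n(\hat W,\hat\alpha)$.
From \eqref{eq:key}, $|D|\le\sqrt{TL}+9T$.
As $(\hat W,\hat\alpha)$ minimizes $L+2D$, every $(W,\alpha)$ satisfies
\[
(\sqrt{\hat L}-\sqrt T)^2\le(\sqrt L+\sqrt T)^2+36T,\qquad\text{and hence}\qquad \sqrt{\hat L}\le\sqrt L+8\sqrt T .
\]
The first bound now follows from \eqref{eq:T}.
For the second, make each model its own block.
Then $W'=W$, and \eqref{eq:key} holds with $T=S$, where $\E S\le12\kappa(M+1)$. \hfill Q.E.D.

\medskip
The second choice of blocks also shows that $M/\xi_n\to0$ may replace \eqref{eq:cond} in Proposition~\ref{prop:main}.

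We close with the role of $W_{(M)}$ in \eqref{eq:cond}.
This point moves with $n$, and one might wish to impose the risk condition only at fixed weight vectors, padded with zeros.
Under random sampling this is enough.
If the observations are i.i.d.\ from one distribution with finite second moments, and the first model is fixed and misspecified, then $R_n(W_{(1)},0)/n$ has a positive limit by the law of large numbers.
Since $R_n(W_{(M)},0)\le R_n(W_{(1)},0)+\sigma^2n$, the condition at $(W_{(1)},0)$ alone implies \eqref{eq:cond}.

In the generality of Section~\ref{sec:setup}, fixed weight vectors are not enough.
The following example exploits the known tendency of MMA to keep weight on overfitted models \citep[see][and the references there]{xz}.
Take standard normal errors, let the first model be the constant alone, and let $k_m-k_{m-1}=4^m$, with $M\to\infty$ and $k_M<n$.
Choose $\mu$ with $P_M\mu=0$ and $\|\mu\|^2=\sqrt M$.
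Then $C_n(W,\alpha)=C_n(W,0)+n\alpha^2$, so $K_n=\{0\}$.
Moreover, $\xi_n=\sqrt M+1\to\infty$, and $R_n(W,0)/\xi_n\to1$ for every fixed $W$.

For $m\ge2$, put $\lambda_m=w_m+\dots+w_M$, $q_m=\|(P_m-P_{m-1})\eps\|^2$ and $g_m=2^{-m}(q_m-4^m)$.
The $q_m$ are independent $\chi^2$ variables with $4^m$ degrees of freedom.
The $g_m$ have mean zero and variance two, and tend in law to $N(0,2)$.
The gain in the criterion over the first model is
\[
G(W)=C_n(W_{(1)},0)-C_n(W,0)=\sum_{m=2}^M\big\{2\lambda_m(q_m-4^m)-\lambda_m^2q_m\big\}.
\]
Set $\lambda_m=2^{-m-1}$ if $g_m>0$, and $\lambda_m=2^{-m-2}$ otherwise.
This sequence is nonincreasing, so it comes from some $W\in H_n$.
The summands are then independent, have bounded variances, and have means tending to $1/(2\sqrt\pi)-5/32>1/10$.
Hence, with probability tending to one,
\[
\frac M{10}\le G(\hat W)\le2\Big(\sum_{m=2}^M\hat\lambda_m^2q_m\Big)^{1/2}\Big(\sum_{m=2}^M\frac{(q_m-4^m)^2}{q_m}\Big)^{1/2}.
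\]
The first sum is at most $L_n(\hat W,0)$.
The second is $O_p(M)$, since its terms have means $2\cdot4^m/(4^m-2)\le3$.
Thus $M/L_n(\hat W,0)=O_p(1)$, whereas $L_n(W_{(1)},0)=\sqrt M+O_p(1)$.
The ratio in Proposition~\ref{prop:main} therefore tends to infinity in probability.

\end{document}
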